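# Linearized Alternating Direction Method of Multipliers with a Norm-Free Backward Error Bound for Convex Programs in Bounded Nonnegative Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The step size of the linearized alternating direction method of multipliers (ADMM) is limited by the norm of the constraint matrix. Indefinite proximal regularization relaxes this limit by a constant factor. We show that the norm can be removed from the complexity altogether when accuracy is measured by componentwise backward error. The setting is a Lipschitz convex objective, bounded nonnegative variables, and linear constraints with coefficients of arbitrary signs. We apply the linearized ADMM, with diagonal step sizes, to a sequence of regularized problems. After $O(\sqrt N\,\varepsilon^{-1}\log^2(N/\delta))$ iterations in total, where $N$ is the number of variables and constraints, we obtain either a certificate of infeasibility or an approximate solution. Up to a normalized tolerance $\delta$, this solution has objective value at most the optimum, and it is feasible once each coefficient is changed by a relative amount at most $\varepsilon$. No linear system is solved, and no norm, condition number or multiplier bound enters the iteration count. For linear programs, a randomized version takes $\tilde O(N^2/\varepsilon^2)$ real arithmetic operations, which is nearly linear for dense input and fixed $\varepsilon$. We also show that a parallel method of this kind cannot replace $\sqrt N$ by a polylogarithmic factor unless PSPACE = EXP.

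**Keywords:** Convex programming, alternating direction method of multipliers, linearization, componentwise backward error, diagonal step sizes, iteration complexity

## 1 Introduction

This paper concerns the convex program

$$\min\{\theta(y)\mid By\ge b,\ y\in\mathcal Y\},\qquad \mathcal Y=\{y\in\Re^n\mid 0\le y\le u\},\tag{1.1}$$

where $B\in\Re^{m\times n}$ and $b\in\Re^m$ are arbitrary, $u>0$, and $\theta$ is convex on $\mathcal Y$. We assume that a constant $G>0$ is known with $|\theta(y)-\theta(y')|\le G\max_j|y_j-y_j'|/u_j$. Linear programs with bounded nonnegative variables have this form. So does the two-block model

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}\tag{1.2}$$

with finite convex $\theta_1,\theta_2$ and boxes $\mathcal X,\mathcal Y$ as above: merge the blocks and write each equation as two inequalities.

Given positive diagonal matrices $\Gamma$ and $R$, the linearized ADMM for (1.2) is

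$$\begin{cases}x^{k+1}=\arg\min\{\theta_1(x)-(\lambda^k)^TAx+\frac12\|Ax+By^k-b\|_\Gamma^2\mid x\in\mathcal X\},\\ \tilde\lambda^k=\lambda^k-\Gamma(Ax^{k+1}+By^k-b),\\ y^{k+1}=\arg\min\{\theta_2(y)-(\tilde\lambda^k)^TBy+\frac12\|y-y^k\|_R^2\mid y\in\mathcal Y\},\\ \lambda^{k+1}=\lambda^k-\Gamma(Ax^{k+1}+By^{k+1}-b).\end{cases}\tag{1.3}$$

Its attraction is that $B$ enters only through matrix-vector products. With $\Gamma=\beta I$ and $R=rI$, the classical theory asks for $r>\beta\|B^TB\|$, so a large norm forces short steps. He, Ma and Yuan [9] reduced this bound by the factor $0.8$ through an indefinite proximal term. They later showed that the sharp factor is $0.75$ [10].

The dependence on the data has remained. Diagonal preconditioning [18], adaptive step sizes [11], online scaling [23] and restarts [1] can reduce it, but the resulting bounds still involve quantities determined by the instance. For the usual Euclidean error measures, lower bounds of order $\|B\|/t$ hold for first-order methods in high dimension [17]. Interior point methods depend only logarithmically on the data, at the price of solving linear systems; see [4] for an implementation in about matrix multiplication time. Data-independent bounds without linear systems are known for packing and covering programs, where the coefficients in each row have one sign [6, 22]. We ask whether linearized iterations can have such a bound for a matrix with *arbitrary* signs.

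We show that they can, in the sense of componentwise backward error. Let $|B|$ denote the entrywise absolute value, and put

$$N=m+n,\qquad \sigma=|B|u+|b|,\qquad d(\lambda)=\min_{y\in\mathcal Y}\{\theta(y)-\lambda^T(By-b)\}.$$

Rows with $\sigma_i=0$ are vacuous and are deleted. For $\varepsilon,\delta\in(0,1)$, we call $(y,\lambda)\in\mathcal Y\times\Re^m_+$ an *$(\varepsilon,\delta)$-solution* if

$$\theta(y)+\frac G\delta\sum_{i=1}^m\frac{\max\{0,(b-By-\varepsilon|B|y)_i\}}{\sigma_i}\le d(\lambda)+\delta G.\tag{1.4}$$

If (1.1) is feasible with optimal value $\theta^*$, then $d(\lambda)\le\theta^*\le\theta(y)+G$, and (1.4) gives

$$\theta(y)\le\theta^*+\delta G,\qquad (B+\varepsilon|B|)y\ge b-2\delta\sigma.\tag{1.5}$$

If the second inequality fails, then (1.4) gives $d(\lambda)>\max_{\mathcal Y}\theta$, which certifies infeasibility. For the model (1.2), that inequality reads $|Ax+By-b|\le\varepsilon(|A|x+|B|y)+2\delta\sigma$. This is the criterion of Oettli and Prager [16]. It says that the equations hold exactly after each matrix entry is changed by a relative amount at most $\varepsilon$ and each $b_i$ by at most $2\delta\sigma_i$. Since $\delta$ will enter only through its logarithm, rows whose terms at $y$ differ by many orders of magnitude can each be satisfied to their own relative accuracy.

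Our results are as follows. Operations are counted in real arithmetic, including logarithms, and $\tilde O$ hides powers of $\log(N/\delta)$.

1. An $(\varepsilon,\delta)$-solution of any instance of (1.1) is found in $O(\sqrt N\varepsilon^{-1}\log^2(N/\delta))$ iterations of (1.3), applied to a sequence of auxiliary problems (Theorem 6.1). An iteration costs $O(\operatorname{nnz}(B)+N)$ operations and one proximal step for $\theta$ on $\mathcal Y$ in a diagonal metric. For a linear program with $O(N)$ nonzeros, the total is $\tilde O(N^{3/2}/\varepsilon)$.
2. Unless PSPACE = EXP, a polylogarithmic number of parallel iterations does not suffice (Theorem 7.1). This separates general matrices from packing and covering matrices.
3. For linear $\theta$, a randomized version takes $\tilde O(N^2/\varepsilon^2)$ expected operations, even when $B$ is dense (Theorem 8.1).

As with any backward error bound, (1.5) does not imply that $y$ is close to a solution of an ill-conditioned problem.

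The main device is to add a small multiple of

$$\sum_{i,j}|B_{ij}|\,\lambda_i\,y_j\log(y_j/\lambda_i)\tag{1.6}$$

to the Lagrangian. This function is convex in $y$ and concave in $\lambda$. Its gradient amounts to a relative perturbation of $B$. Its curvature is diagonal and controls the coupling through $B$ at every point. Consequently, every Newton subproblem along a barrier path is well conditioned after diagonal scaling, however small the barrier parameter is.

Several ingredients come from earlier work. The term $\lambda_iy_j\log y_j$ occurs in the regularizer of Boob, Sawlani and Wang [2], which builds on Sherman [19] and gives a width-dependent bound for packing and covering. Here we antisymmetrize it and place it in the Lagrangian. The path-following argument follows the pattern of self-concordant analysis for saddle problems [14], and the step sizes are a weighted form of those in [18]. Regularized interior point methods [8] and ADMM inner solvers [13] have been used before, but to our knowledge without a data-independent bound on the inner work. Condition-free rates for the *normwise* backward error of linear systems are studied in [5].

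Section 2 fixes the notation, Section 3 introduces the perturbed variational inequality, and Section 4 determines the step sizes and states the method. Sections 5 and 6 prove its convergence and complexity. Section 7 discusses the factor $\sqrt N$, Section 8 gives the randomized version, and Section 9 concludes.

## 2 Preliminaries

Measure $y_j$ in units of $u_j$, divide row $i$ by $\sigma_i$, and multiply $\theta$ by $\delta/G$. We may then assume

$$\mathcal Y=[0,1]^n,\qquad |B|\mathbf 1+|b|=\mathbf 1,\qquad |\theta(y)-\theta(y')|\le\|y-y'\|_\infty.\tag{2.1}$$

Write $w=(y,\lambda)$ and $\Omega=[0,1]^N$. A normalized multiplier $\lambda_i$ corresponds to the original multiplier $G\lambda_i/(\delta\sigma_i)$, and (1.4) becomes

$$\operatorname{Gap}(w):=\theta(y)+\|(b-By-\varepsilon|B|y)_+\|_1-d(\lambda)\le\delta^2.\tag{2.2}$$

By (2.1), the three terms have Lipschitz constants at most $1$, $2m$ and $m$ in $\|\cdot\|_\infty$. Hence Gap is $3N$-Lipschitz in that norm.

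We use the constants

$$\ell=1+\log\frac{8N^2}{\delta^2},\qquad \eta=\frac{\varepsilon}{2\ell},\qquad \kappa=\frac3\eta,\qquad \mu_*=\frac{\delta^2}{2N},\tag{2.3}$$

and the box $\mathcal Z=[\delta^2/(8N^2),1]^N$. The indices $p,q$ run over all $N$ coordinates of $w$, while $i$ refers to $\lambda_i$ and $j$ to $y_j$. For $w>0$ and $a\in\Re^N$, set

$$S=\begin{pmatrix}0&|B|^T\\|B|&0\end{pmatrix},\qquad e_p=w_p(Sw)_p,\qquad |a|_e=\Big(\sum_pe_pa_p^2\Big)^{1/2}.$$

**Lemma 2.1** *For $w>0$ and $a,c\in\Re^N$, both $\sum_{p,q}S_{pq}w_pw_q|c_p||a_q|$ and $\sum_{p,q}S_{pq}w_pw_q|c_p||a_p|$ are at most $|c|_e|a|_e$.*

**Proof.** Apply the Cauchy–Schwarz inequality with the symmetric weights $S_{pq}w_pw_q$, whose row sums are $e_p$. □

## 3 A monotone perturbation of the variational inequality

For $w>0$, define the $m\times n$ matrices $C=C(w)$ and $B^\pm=B^\pm(w)$ by

$$C_{ij}=B_{ij}+\eta|B_{ij}|\big(\ell+\log(\lambda_i/y_j)\big),\qquad B^\pm=C\pm\eta|B|.$$

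On $\mathcal Z$ we have $|\log(\lambda_i/y_j)|\le\ell-1$. Therefore

$$B\le B^-\le C\le B^+\le B+\varepsilon|B|,\qquad |C|,\,|B^\pm|\le2|B|\qquad(w\in\mathcal Z).\tag{3.1}$$

The saddle operator of $-\lambda^T(C(w)y-b)$, and its version with a logarithmic barrier, are

$$F(w)=\begin{pmatrix}-(B^-)^T\lambda\\B^+y-b\end{pmatrix},\qquad F_\mu(w)=F(w)-\mu w^{-1},$$

where $w^{-1}$ is taken entrywise. Up to an affine function of $w$, the $p$-th component of $F$ is

$$\eta\sum_qS_{pq}w_q\log(w_p/w_q).\tag{3.2}$$

Direct differentiation gives the Jacobian of $F_\mu$:

$$J=H+K(C),\qquad K(C)=\begin{pmatrix}0&-C^T\\C&0\end{pmatrix},\qquad H=H(w,\mu)=\operatorname{diag}\Big(\frac{\eta e_p+\mu}{w_p^2}\Big).\tag{3.3}$$

Since $K(C)$ is skew-symmetric, $F_\mu$ is strictly monotone on the positive orthant. Denote the two diagonal blocks of $H$ by $H_y$ and $H_\lambda$. The next lemma is the reason that no norm of $B$ appears in our bounds.

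**Lemma 3.1** *For $w\in\mathcal Z$ and $\mu>0$, we have $\|H_\lambda^{-1/2}CH_y^{-1/2}\|\le2/\eta$.*

**Proof.** Given $y'$ and $\lambda'$, put $a_j=y_j'/y_j$ and $c_i=\lambda_i'/\lambda_i$, with the remaining entries of $a$ and $c$ equal to zero. By (3.1), Lemma 2.1 and (3.3),

$$|\lambda'^TCy'|\le2|c|_e|a|_e\le(2/\eta)\|\lambda'\|_{H_\lambda}\|y'\|_{H_y}.\qquad\square$$

We call $w\in(0,1]^N$ a *$\mu$-center* if

$$\theta(y')-\theta(y)+(w'-w)^TF_\mu(w)\ge0,\qquad\forall\,w'\in\Omega.\tag{3.4}$$

**Lemma 3.2** *For each $\mu\in[\mu_*,2N]$ there is a unique $\mu$-center $w(\mu)$. It satisfies $w(\mu)\ge\frac{\mu}{2N}\mathbf 1$, so that $w(2N)=\mathbf 1$, and*

$$\operatorname{Gap}(w(\mu))\le N\mu.\tag{3.5}$$

**Proof.** Uniqueness follows from strict monotonicity. By (2.1) and (3.1), $|F_p|\le2m\le 2N-2$ on $\mathcal Z$. If $\mu=2N$, then $F_\mu(\mathbf 1)\le-2\cdot\mathbf 1$, and (2.1) shows that $\mathbf 1$ satisfies (3.4).

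Otherwise let $\zeta=\mu/(2N)<1$. The inequality (3.4), restricted to $[\zeta,1]^N\subset\mathcal Z$, has a solution $w$ by Brouwer's theorem applied to the proximal map. If $w_p=\zeta$, then $(F_\mu(w))_p\le-2$, and increasing this coordinate violates the inequality. Thus $w>\zeta\mathbf 1$. It follows that $w$ is a local, hence global, minimizer of the convex function $w'\mapsto\theta(y')+w'^TF_\mu(w)$ on $\Omega$. This is (3.4).

Now take $w'=(y',\lambda)$ and $w'=(y,\lambda')$ in (3.4), and drop the nonnegative terms $\mu y_j'/y_j$ and $\mu\lambda_i'/\lambda_i$. We obtain

$$\theta(y')-\lambda^TB^-y'\ge\theta(y)-\lambda^TB^-y-n\mu,\qquad \lambda^T(b-B^+y)\ge\lambda'^T(b-B^+y)-m\mu.$$

Because $B\le B^-\le B^+$ and the variables are nonnegative, these give

$$\theta(y')-\lambda^T(By'-b)\ge\theta(y)+\lambda'^T(b-B^+y)-N\mu.$$

Minimize over $y'\in\mathcal Y$, maximize over $\lambda'\in[0,1]^m$, and use $B^+\le B+\varepsilon|B|$. This proves (3.5). □

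## 4 How to determine the step sizes

We follow the centers by linearizing (3.4). Let $\bar w=(\bar y,\bar\lambda)\in\Omega$, let $g=(g_y,g_\lambda)$ be a vector, let $H'$ be a positive diagonal matrix, and let $C'\in\Re^{m\times n}$. Consider

$$\hat w\in\Omega,\qquad\theta(y')-\theta(\hat y)+(w'-\hat w)^TM(\hat w)\ge0,\quad\forall\,w'\in\Omega,\tag{4.1}$$

where $M(w)=g+(H'+K(C'))(w-\bar w)$. This problem is strongly monotone and has a unique solution. Define

$$f(y)=\theta(y)+(g_y+C'^T\bar\lambda)^Ty+\tfrac12\|y-\bar y\|^2_{H_y'},\qquad \psi(\lambda)=g_\lambda^T\lambda+\tfrac12\|\lambda-\bar\lambda\|^2_{H_\lambda'},$$

with value $+\infty$ outside $\mathcal Y$ and $[0,1]^m$, respectively. Then (4.1) says that

$$C'^T\hat\lambda\in\partial f(\hat y),\qquad \hat x:=C'(\bar y-\hat y)\in\partial\psi(\hat\lambda).\tag{4.2}$$

These are the optimality conditions of the following instance of (1.2), in which $\psi^*$ is the conjugate of $\psi$:

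$$\min\{\psi^*(x)+f(y)\mid x+C'y=C'\bar y,\ y\in\mathcal Y\}.\tag{4.3}$$

We apply (1.3) to (4.3), starting from $(y^0,\lambda^0)=\bar w$, with

$$R=\kappa H_y',\qquad\Gamma=(\kappa H_\lambda')^{-1}.\tag{4.4}$$

The first two lines of (1.3) have a closed form: $\tilde\lambda^k$ is the projection onto $[0,1]^m$ of

$$\frac{\kappa\lambda^k+\bar\lambda-(H'_\lambda)^{-1}\big(g_\lambda+C'(y^k-\bar y)\big)}{\kappa+1}.$$

The third line is one proximal step for $\theta$ on $\mathcal Y$ in the metric $(\kappa+1)H_y'$.

**Lemma 4.1** *Suppose $\|(H_\lambda')^{-1/2}C'(H_y')^{-1/2}\|\le\kappa$. Let $t=\lceil50\kappa\rceil$, and let $w^+$ be the average of $\tilde v^k=(y^{k+1},\tilde\lambda^k)$ over $k=0,\dots,t-1$. Then $w^+\in\Omega$ and*

$$\|w^+-\hat w\|_{H'}\le\tfrac1{10}\|\bar w-\hat w\|_{H'}.$$

**Proof.** We use the prediction-correction estimate of [9, Lemma 4.1], keeping the strong convexity terms. Put $v^k=(y^k,\lambda^k)$. The optimality conditions in (1.3) give

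$$x^{k+1}\in\partial\psi(\tilde\lambda^k),\qquad C'^T\tilde\lambda^k+R(y^k-y^{k+1})\in\partial f(y^{k+1}).$$

In particular, $\tilde v^k\in\Omega$. The last line of (1.3) gives

$$x^{k+1}-\hat x=\Gamma^{-1}(\lambda^k-\lambda^{k+1})-C'(y^{k+1}-\hat y).$$

Compare the two inclusions with (4.2), use the strong convexity of $f$ and $\psi$, and add. The terms with $C'$ cancel. With all norms taken in the metric $H'$, we get

$$\begin{aligned}\|\tilde v^k-\hat w\|^2&\le\kappa(\tilde v^k-\hat w)^TH'(v^k-v^{k+1})\\&=\tfrac\kappa2\big(\|v^k-\hat w\|^2-\|v^{k+1}-\hat w\|^2+\|v^{k+1}-\tilde v^k\|^2-\|v^k-\tilde v^k\|^2\big).\end{aligned}$$

Since $v^{k+1}-\tilde v^k=(0,\Gamma C'(y^k-y^{k+1}))$, the hypothesis implies

$$\|v^{k+1}-\tilde v^k\|\le\|y^k-y^{k+1}\|_{H_y'}\le\|v^k-\tilde v^k\|.$$

Summing over $k$ and using convexity yields $\|w^+-\hat w\|^2\le\frac{\kappa}{2t}\|\bar w-\hat w\|^2$. □

We can now state the method. Let

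$$\mu_s=\max\Big\{\mu_*,\ 2N\Big(1+\frac1{100\sqrt N}\Big)^{-s}\Big\},\qquad T=\lceil101\sqrt N\,\ell\rceil.$$

Since $\log(2N/\mu_*)\le\ell$, we have $\mu_s=\mu_*$ for $s\ge T$.

**Path-following linearized ADMM (PF-LADMM).** Set $w^0=\mathbf 1$. For $s=0,\dots,T+\lceil\ell\rceil-1$, perform the following stage.

1. Form (4.3) with
$$\bar w=w^s,\qquad g=F_{\mu_{s+1}}(w^s),\qquad H'=H(w^s,\mu_{s+1}),\qquad C'=C(w^s).\tag{4.5}$$
2. Run $t=\lceil50\kappa\rceil$ iterations of (1.3) with the parameters (4.4).
3. Let $w^{s+1}$ be the average $w^+$ of Lemma 4.1.

With $\mu=\mu_{s+1}$, the parameters of a stage are explicitly

$$R_{jj}=\frac{3(|B|^T\bar\lambda)_j}{\bar y_j}+\frac{\kappa\mu}{\bar y_j^2},\qquad \frac1{\Gamma_{ii}}=\frac{3(|B|\bar y)_i}{\bar\lambda_i}+\frac{\kappa\mu}{\bar\lambda_i^2}.$$

They require no eigenvalue estimate and no line search.

## 5 Convergence

We show that $w^s$ stays close to $w(\mu_s)$. For $H=H(w,\mu)$, define the local norms

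$$\|v\|_{w,\mu}=(v^THv/\mu)^{1/2},\qquad\|g\|^*_{w,\mu}=(g^TH^{-1}g/\mu)^{1/2}.$$

Thus $\mu\|g\|^*_{w,\mu}=\max\{g^Tv\mid\|v\|_{w,\mu}\le1\}$. If $a_p=v_p/w_p$, then

$$\|v\|_{w,\mu}^2=\|a\|_2^2+(\eta/\mu)|a|_e^2.\tag{5.1}$$

In particular, $\|v\|_{w,\mu}$ bounds the relative change of every coordinate. Since $H_{pp}=\eta(Sw)_p/w_p+\mu/w_p^2$, we also have, for $\rho<1$,

$$\max_p|w_p'/w_p-1|\le\rho\quad\Longrightarrow\quad(1-\rho)\|\cdot\|_{w,\mu}\le\|\cdot\|_{w',\mu}\le(1-\rho)^{-1}\|\cdot\|_{w,\mu}.\tag{5.2}$$

**Lemma 5.1** *Let $w>0$ and $\rho=\|v\|_{w,\mu}<1$, and let $J$ be the Jacobian of $F_\mu$ at $w$. Then*

$$\|F_\mu(w+v)-F_\mu(w)-Jv\|^*_{w,\mu}\le\frac{2\rho^2}{1-\rho}.$$

**Proof.** Let $a_p=v_p/w_p$. The linearization error of the term $w_q\log(w_p/w_q)$ in (3.2) is

$$w_q(1+a_q)\big(\log(1+z)-z\big),\qquad z=\frac{a_p-a_q}{1+a_q}.$$

Since $0\le z-\log(1+z)\le z^2/(2\min\{1,1+z\})$, its absolute value is at most

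$$\frac{w_q(a_p-a_q)^2}{2(1-\rho)}\le\frac{\rho}{1-\rho}\,w_q(|a_p|+|a_q|).$$

The linearization error of $\mu/w_p$ is $\mu a_p^2/(w_p(1+a_p))$, which is at most $\frac\rho{1-\rho}\mu|a_p|/w_p$. Pair the total error with a vector $v'$, and put $c_p=v_p'/w_p$. By Lemma 2.1 and (5.1), the result is at most

$$\frac\rho{1-\rho}\big(2\eta|c|_e|a|_e+\mu\|c\|_2\|a\|_2\big)\le\frac{2\rho}{1-\rho}\,\mu\|v'\|_{w,\mu}\|v\|_{w,\mu}.\qquad\square$$

**Lemma 5.2** *For every $s$, we have $\|w(\mu_{s+1})-w(\mu_s)\|_{w(\mu_s),\mu_{s+1}}\le1/90$.*

**Proof.** Write $w=w(\mu_s)$, $\mu=\mu_{s+1}$, $v=w(\mu)-w$ and $\rho=\|v\|_{w,\mu}$. Adding the inequalities (3.4) for the two centers gives

$$v^T\big(F_\mu(w+v)-F_\mu(w)\big)\le-(\mu_s-\mu)v^Tw^{-1}\le(\mu_s-\mu)\sqrt N\rho\le\frac{\mu\rho}{100}.$$

By (3.3) and (5.2), the left side equals

$$\mu\int_0^1\|v\|^2_{w+zv,\mu}\,dz\ge\mu\rho\int_0^\rho(1-z)_+^2\,dz.$$

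If $\rho>1/90$, the last integral exceeds $\frac1{90}(\frac{89}{90})^2>\frac1{100}$, a contradiction. □

The next lemma analyzes one stage. It allows the data (4.5) to be inexact, as needed in Section 8. Put

$$\rho_s=\|w^s-w(\mu_s)\|_{w^s,\mu_s}.$$

Within stage $s$, we take $H$, $J$, $C$ and unmarked local norms at $(w^s,\mu_{s+1})$. We write $w^\circ=w(\mu_{s+1})$ and

$$\Delta=\|w^\circ-w^s\|,\qquad E=\big\|g-F_{\mu_{s+1}}(w^s)+(H'+K(C')-J)(w^\circ-w^s)\big\|^*.$$

**Lemma 5.3** *Let $w^s\in\mathcal Z$ and $\rho_s\le1/100$. Then $\Delta\le1/40$. Suppose also that $0.98H\preceq H'\preceq1.02H$, that the hypothesis of Lemma 4.1 holds, and that $E\le1/250$. Then*

$$w^{s+1}\in\mathcal Z,\qquad\|w^{s+1}-w^s\|\le\frac1{25},\qquad\rho_{s+1}\le\frac{\Delta+6E}5\le\frac1{100}.$$

**Proof.** Since $\mu_s/\mu_{s+1}\le1.01$, (5.1) gives $\|w^s-w(\mu_s)\|\le1.005\rho_s$. Lemma 5.2 and (5.2) then give

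$$\Delta\le\frac{1.005}{100}+\frac1{0.99\cdot90}<\frac1{40}.$$

Let $\mu=\mu_{s+1}$. Adding (4.1) with $w'=w^\circ$ and the inequality (3.4) for $w^\circ$ with $w'=\hat w$, we find

$$\|\hat w-w^\circ\|^2_{H'}\le(\hat w-w^\circ)^T\big(F_\mu(w^\circ)-M(w^\circ)\big).$$

By Lemma 5.1,

$$\|\hat w-w^\circ\|\le\frac1{0.98}\Big(\frac{2\Delta^2}{1-\Delta}+E\Big)\le0.0524\Delta+1.021E.$$

Lemma 4.1 gives $\|w^{s+1}-\hat w\|\le0.103\|w^s-\hat w\|$. Therefore

$$\|w^{s+1}-w^\circ\|\le0.103\Delta+1.103\|\hat w-w^\circ\|\le0.161\Delta+1.13E.$$

It follows that $\|w^{s+1}-w^s\|\le1.161\Delta+1.13E\le1/25$, so $w^{s+1}>0$. By (5.2),

$$\rho_{s+1}\le\tfrac{25}{24}(0.161\Delta+1.13E)\le(\Delta+6E)/5\le1/100.$$

Finally, $w^{s+1}\in\Omega$ and $w^{s+1}\ge w^\circ/1.01$. Lemma 3.2 gives $w^\circ\ge\frac{\delta^2}{4N^2}\mathbf 1$, so $w^{s+1}\in\mathcal Z$. □

## 6 Iteration complexity

**Theorem 6.1** *For every instance of (1.1), feasible or not, and all $\varepsilon,\delta\in(0,1)$, the PF-LADMM returns an $(\varepsilon,\delta)$-solution after*

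$$(T+\lceil\ell\rceil)\lceil50\kappa\rceil=O\Big(\frac{\sqrt N}{\varepsilon}\log^2\frac N\delta\Big)$$

*iterations of (1.3). Each iteration takes $O(\operatorname{nnz}(B)+N)$ operations and one proximal step for $\theta$ on $\mathcal Y$ in a diagonal metric.*

**Proof.** Lemma 3.2 gives $\rho_0=0$. For the data (4.5) we have $H'=H$ and $E=0$, and Lemma 3.1 supplies the hypothesis of Lemma 4.1. Hence Lemma 5.3 applies to every stage, by induction.

For $s\ge T$ the parameter $\mu_s$ is constant, so $\Delta=\rho_s$ and $\rho_{s+1}\le\rho_s/5$. The output $w$ satisfies $w\le\mathbf 1$, and thus (5.1) gives

$$\|w-w(\mu_*)\|_\infty\le5^{-\ell}\le\frac{\delta^2}{8N^2}.$$

By (3.5) and the Lipschitz bound for Gap,

$$\operatorname{Gap}(w)\le N\mu_*+\frac{3\delta^2}{8N}\le\delta^2.$$

Each $C(w^s)$ vanishes wherever $B$ does. Forming (4.5) and multiplying by $C'$ or $C'^T$ therefore cost $O(\operatorname{nnz}(B)+N)$ operations. □

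When the constraints have a componentwise margin, the method gives an exactly feasible point. We state this in the original units.

**Corollary 6.1** *Suppose some $y^\dagger\in\mathcal Y$ satisfies $By^\dagger\ge b+\varepsilon|B|y^\dagger+\delta\sigma$. Then $O(\sqrt N\varepsilon^{-1}\log^2(N/\delta))$ iterations suffice to find $y\in\mathcal Y$ with $By\ge b$ and $\theta(y)\le\theta(y^\dagger)+\delta G$.*

**Proof.** Apply Theorem 6.1 to $B'=B-\varepsilon|B|$ and $b'=b+\delta\sigma$, with tolerances $\varepsilon/2$ and $\delta/6$. The point $y^\dagger$ is feasible for this instance. Since $B'+\frac\varepsilon2|B'|\le B$ and $|B'|u+|b'|\le3\sigma$, the claim follows from (1.5). □

## 7 More comments on the factor $\sqrt N$

For mixed packing and covering constraints, relative accuracy $\varepsilon$ is attainable in parallel time polynomial in $\log N$ and $1/\varepsilon$ [22]. We show that this is unlikely for general signs. By (1.5), an $(\varepsilon,\delta)$-solution distinguishes the following two cases:

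- **(Y)** Some $y\in\mathcal Y$ satisfies $By\ge b$.
- **(N)** No $y\in\mathcal Y$ satisfies $(B+\varepsilon|B|)y\ge b-2\delta\sigma$.

We use a theorem of Feige and Kilian [7]. For every language in EXP there is a game in which a randomized polynomial-time referee exchanges private messages with two competing players of perfect recall. The value of the game, which is the winning probability of the first player, is at least $2/3$ for words in the language and at most $1/3$ for other words.

**Theorem 7.1** *Suppose that (Y) and (N) can be distinguished, for rational instances of bit length $\Lambda$, in work space polynomial in $\log\Lambda$, $\log(1/\delta)$ and $1/\varepsilon$. Then PSPACE = EXP.*

**Proof.** Take the game for a given word, padded so that messages have a fixed length and each player moves $\nu\ge1$ times. We use its sequence form [20].

An information set $I$ of the first player is a possible view of that player before a move. It is preceded by a sequence $\alpha(I)$ of the player's own moves, and the move $a$ extends this sequence to $Ia$. Mixed strategies correspond to plans $\xi\ge0$ with $\xi_\emptyset=1$ and $\sum_a\xi_{Ia}=\xi_{\alpha(I)}$. For the second player, write $L$, $\gamma(L)$ and $\chi$ for the corresponding objects. The winning probability is $\xi^TW\chi$. The entries of $W$ are probabilities over the referee's coins and can be computed in polynomial space.

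Introduce variables $\xi_\alpha,z_L\in[0,1]$, abbreviate $U_\gamma=(W^T\xi)_\gamma+\sum_{L:\gamma(L)=\gamma}z_L$, and impose

$$\sum_a\xi_{Ia}\le\xi_{\alpha(I)}\ \ (\forall I),\qquad z_L\le U_{La}\ \ (\forall L,a),\qquad\tfrac23\le U_\emptyset.\tag{7.1}$$

Here $\sigma_i\le N$. Set $\varepsilon=1/(20\nu)$ and $\delta=1/(80\nu N^3)$.

Suppose the value is at least $2/3$. Take an optimal plan $\xi$ and define $z_L=\min_aU_{La}$ backwards. Then $U_\emptyset$ is the payoff against a best response. Each $z_L$ is at most the payoff against a pure strategy that makes the moves $\gamma(L)$, so $z_L\le1$. Thus (Y) holds.

Suppose the value is at most $1/3$ and (N) fails. Then some $(\xi,z)$ satisfies (7.1) with each right side multiplied by $\varrho=\frac{1+\varepsilon}{1-\varepsilon}$ and increased by $\delta'=4N\delta$. Let $\xi'$ be the plan that chooses $a$ at $I$ with probability proportional to $\xi_{Ia}$, arbitrarily if these all vanish. Induction on the length of $\alpha$ gives $\xi_\alpha\le\varrho^{|\alpha|}(\xi_\alpha'+|\alpha|\delta')$. Let $\chi$ be a pure best response to $\xi'$. Substituting the relaxed inequalities for the $z_L$ along the moves of $\chi$ gives

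$$\tfrac23\le\varrho^{\nu+1}(\xi^TW\chi+N\delta')\le\varrho^{2\nu+1}\big(\tfrac13+(\nu N^2+N)\delta'\big)\le e^{6/19}\big(\tfrac13+\tfrac1{10}\big)<0.6.$$

This is a contradiction, so (N) holds.

The quantities $\log\Lambda$, $\log(1/\delta)$ and $1/\varepsilon$ are polynomial in the length of the word, and each bit of the instance can be computed in polynomial space. Running the assumed algorithm, with input bits recomputed on demand, decides the language in polynomial space. □

Uniform circuits can be evaluated in space polynomial in their depth and in the logarithm of their size [3]. Matrix-vector products and coordinatewise arithmetic in finite precision have uniform circuits of polylogarithmic depth. Hence, unless PSPACE = EXP, no method built from such iterations achieves (1.4) in a number of iterations polynomial in $\log\Lambda$, $\log(1/\delta)$ and $1/\varepsilon$. This does not show that the exponent $1/2$ is optimal.

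## 8 A randomized version for dense linear programs

For dense $B$, Theorem 6.1 gives $\tilde O(N^{5/2}/\varepsilon)$ operations. The estimate behind Lemma 3.1 also allows us to sample the matrix. We combine lazy updates in the manner of Karmarkar [12] with a recursive estimator as in [15].

**Theorem 8.1** *If $\theta$ is linear, an $(\varepsilon,\delta)$-solution of (1.1) can be computed in $\tilde O(N^2/\varepsilon^2)$ expected operations, where drawing a uniform random number counts as one operation.*

If $\varepsilon<N^{-1/2}$, this follows from Theorem 6.1. Assume therefore that $\varepsilon\ge N^{-1/2}$. We modify the stages $s<T$ and leave the last $\lceil\ell\rceil$ stages unchanged.

### 8.1 The sampled stage

Keep a copy $\tilde w$ of $w^s$, and reset $\tilde w_p$ to $w^s_p$ whenever $|\log(\tilde w_p/w_p^s)|>0.01$. For each $p$, store the numbers $S_{pq}\tilde w_q$ in a binary tree of partial sums. This provides $(S\tilde w)_p$ and allows us to draw $q$ with probability

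$$\pi_{pq}=\frac{S_{pq}\tilde w_q}{(S\tilde w)_p}\ge\frac{S_{pq}w_q^s}{2(Sw^s)_p}\tag{8.1}$$

in $O(\log N)$ operations. A reset costs $O(N\log N)$ operations. A draw from a zero row of $S$ contributes zero. With $\mu=\mu_{s+1}$, replace (4.5) by the following data.

*The diagonal.* Set $H'_{pp}=\eta(S\tilde w)_p/w_p^s+\mu/(w_p^s)^2$. Then $0.98H\preceq H'\preceq1.02H$.

*The matrix.* Draw $p$ uniformly and then $q$ from (8.1). This selects an entry $(i,j)$ with a known probability $P_{ij}$. Form the matrix whose only nonzero entry is $C_{ij}/P_{ij}$, in position $(i,j)$. Let $C'$ be the average of $k_1$ independent such matrices.

*The vector.* Set $g=\hat g-\mu(w^s)^{-1}$, where $\hat g$ is an estimate of $F(w^s)$ that is initially exact. Write $F_p(w)=\text{const}+\sum_q\phi_{pq}(w_p,w_q)$, with one summand for each nonzero $S_{pq}$. Once $w^{s+1}$ is known, let $D_{pq}$ be the change of $\phi_{pq}$ from $w^s$ to $w^{s+1}$. Before updating $\tilde w$, add to each $\hat g_p$ the average of $D_{pq}/\pi_{pq}$ over $k_2$ fresh draws of $q$.

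Let $\bar\omega_p$ be the value of $\mu H'_{pp}$ at the last exact evaluation of $\hat g_p$. At the start of a stage, if $\mu H_{pp}'/\bar\omega_p\notin[\frac12,2]$, recompute $\hat g_p=F_p(w^s)$ in $O(N)$ operations. Thus $\omega_p:=\mu H_{pp}$ satisfies $\omega_p/3\le\bar\omega_p\le3\omega_p$ during every stage.

### 8.2 Proof of Theorem 8.1

Call stage $s$ *good* if

$$\|H_\lambda^{-1/2}(C'-C)H_y^{-1/2}\|\le\tfrac1{20}\qquad\text{and}\qquad\|\hat g-F(w^s)\|^*\le\tfrac1{500}.\tag{8.2}$$

If all stages up to $s$ are good, Lemma 5.3 applies to them by induction. Indeed,

$$E\le\frac1{500}+\frac{0.02+0.05}{40}<\frac1{250},\qquad \frac{2/\eta+0.05}{0.98}\le\kappa.$$

We first bound the probability of a first bad stage, and then count operations. Write $w=w^s$.

*The first condition in (8.2).* Put $\tau_{ij}=|B_{ij}|\lambda_iy_j$ and $\hat C=H_\lambda^{-1/2}CH_y^{-1/2}$. By (3.1), (3.3) and (8.1), whenever $B_{ij}\ne0$,

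$$|\hat C_{ij}|\le\frac{2\tau_{ij}}{\eta\sqrt{e_ie_j}},\qquad P_{ij}\ge\frac{\tau_{ij}}{2N}\Big(\frac1{e_i}+\frac1{e_j}\Big).$$

One sample $X$, scaled in the same way as $\hat C$, therefore has mean $\hat C$ and norm at most $2N/\eta$. The matrices $\mathbb EXX^T$ and $\mathbb EX^TX$ are diagonal. Their entries are at most $8N/\eta^2$, because $\sum_j\tau_{ij}=e_i$ and $\sum_i\tau_{ij}=e_j$.

For an $m\times n$ random matrix with norm at most $L$ and both second moments of norm at most $V$, the matrix Bernstein inequality [21, Corollary 6.2.1] bounds the probability that the average of $k_1$ independent copies deviates from its mean by at least $z$ by

$$N\exp\Big(-\frac{k_1z^2/2}{V+2Lz/3}\Big).$$

Thus some $k_1=O(N\eta^{-2}\log(NT))$ makes the conditional failure probability at most $1/(10T)$ in each stage.

*The second condition in (8.2).* Suppose the stages up to $s$ are good, and put $a_p=w_p^{s+1}/w_p-1$, so that $|a_p|\le1/25$. On $\mathcal Z$,

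$$|\partial\phi_{pq}/\partial w_q|\le2S_{pq},\qquad\partial\phi_{pq}/\partial w_p=\eta S_{pq}w_q/w_p.$$

Hence $|D_{pq}|\le2S_{pq}w_q(|a_p|+|a_q|)$. Using (8.1), (5.1) and $\omega_p\ge\mu\eta(Sw)_p/w_p$, we obtain

$$\sum_p\frac1{\omega_p}\sum_q\frac{D_{pq}^2}{\pi_{pq}}\le\frac{16}{\mu\eta}\sum_{p,q}S_{pq}w_pw_q(a_p^2+a_q^2)=\frac{32|a|_e^2}{\mu\eta}\le\frac1{\eta^2}.\tag{8.3}$$

Let $Q_s$ be the sum of $\sum_p(\hat g_p-F_p(w^s))^2/\bar\omega_p$ and all such terms discarded in exact recomputations so far. Keep $Q_s$ constant from the first bad stage onwards. Recomputations do not change it. The sampled increments are conditionally unbiased, so (8.3) gives

$$\mathbb E(Q_{s+1}-Q_s)\le\frac3{k_2\eta^2},\qquad Q_0=0.$$

If the second condition fails in the first bad stage, then $Q_T>1/(3\cdot500^2)$. By Markov's inequality, some $k_2=O(T/\eta^2)$ makes the probability of this event at most $1/10$.

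Thus all sampled stages are good with probability at least $4/5$. In that event $\rho_T\le1/100$, and the proof of Theorem 6.1 gives (2.2).

*The number of operations.* Assume that all stages are good. In one stage, $\|a\|_2\le1/25$ implies $\sum_p|\log(1+a_p)|=O(\sqrt N)$. The total variation of all the $\log w_p$ is therefore $O(T\sqrt N)=O(N\ell)$. So there are $O(N\ell)$ resets of $\tilde w$.

The same bound holds for the total variation of all the $\log\omega_p$, where $\omega_p=\mu(\eta e_p+\mu)/w_p^2$. The change of $\mu$ contributes $O(N^{-1/2})$ for each coordinate and stage. The change from $e_p$ to its next value $e_p^+$ is less than ten percent, and

$$|e_p^+-e_p|\le2\sum_qS_{pq}w_pw_q(|a_p|+|a_q|).$$

With $c_p=\mu/(\eta e_p+\mu)$ we have $(\eta/\mu)e_pc_p^2\le1/4$. Lemma 2.1 and (5.1) now give

$$\sum_p\frac{\eta|e_p^+-e_p|}{\eta e_p+\mu}\le\frac{4\eta}\mu|c|_e|a|_e\le2\sqrt N\,\|w^{s+1}-w^s\|,$$

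which proves the bound. Between two recomputations of $\hat g_p$, the number $\omega_p$ changes by a factor of at least $1.9$. Hence there are $O(N\ell)$ recomputations.

Resets and recomputations cost $\tilde O(N^2)$ in total. The sampled increments cost $\tilde O(TNk_2)=\tilde O(N^2/\varepsilon^2)$. The sampled matrices and the iterations (1.3) that use them cost $\tilde O(Ttk_1)=\tilde O(N^{3/2}/\varepsilon^3)$, which is $\tilde O(N^2/\varepsilon^2)$ because $\varepsilon\ge N^{-1/2}$. The final exact stages cost $\tilde O(N^2/\varepsilon)$.

Abort a run if it exceeds this budget or if some $w^s$ leaves $\mathcal Z$. For linear $\theta$, the condition (2.2) can be checked in $O(N^2)$ operations. Repeating until the check succeeds takes at most $5/4$ runs on average. □

## 9 Conclusions

For Lipschitz convex programs with bounded nonnegative variables and arbitrary linear constraints, linearized ADMM iterations can reach componentwise backward error $\varepsilon$ in $\tilde O(\sqrt N/\varepsilon)$ steps. The count does not depend on the constraint matrix. The perturbation (1.6) makes every subproblem along the barrier path well conditioned, and it permits a randomized implementation that is nearly linear for dense linear programs at fixed $\varepsilon$.

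The constants have not been optimized, and we make no claim about practical speed or bit complexity. A free variable can be split into two nonnegative ones, but the error is then measured relative to their sum, which is weaker than an error relative to its absolute value. Removing this restriction, and determining the best dependence on $N$, remain open.
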